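# CONVERGENCE OF ITERATES AND SELECTIONS FOR GENERALIZED MIXED SET-VALUED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step and inertial proximal algorithms of Kazmi, Khaliq and Raouf for a generalized mixed set-valued variational inequality problem. Consider a monotone problem in finite dimensions, with arbitrary inertial parameters in $[0,\bar\alpha]$, $\bar\alpha<1$. We prove that the length of every piece of an inertial proximal trajectory is at most a constant times its diameter, provided that the step sizes satisfy $\rho_1+\dots+\rho_n=O(\rho_n)$, or that they are constant and the problem has a potential. For continuous data with Lipschitz set-valued mappings, bounded trajectories then converge to a solution together with their Nadler selections. In dimension at least two, the growth condition is necessary for nondecreasing step sizes to give this conclusion on all monotone problems. The same example disproves the published convergence theorem for the two-step algorithm. We repair that theorem by changing the selection rule. We also extend it, with strong convergence, to arbitrary Hilbert spaces, for monotone polynomial data and finitely many convex polynomial constraints satisfying Slater's condition and strict complementarity.

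*Mathematics subject classification:* 47H04, 47H05, 47J20, 47J25, 49J40.

*Key words and phrases:* variational inequality, two-step iterative algorithm, inertial proximal iterative algorithm, finite length, Nadler selection, monotone polynomial mapping, strong convergence.

## 1. Introduction

Variational inequalities and equilibrium problems describe many models in optimization, mechanics and economics [6, 10]. When the data are set-valued, a solution consists of a point together with elements selected from the values at that point. An iterative method has to approximate both.

Kazmi, Khaliq and Raouf [14] used the auxiliary principle to construct two such methods, a two-step algorithm and an inertial proximal algorithm. Both choose selections by Nadler's technique [18]. Theorems 3.3 and 4.3 of [14] assert that the iterates and the selections converge when the space is finite dimensional. The second theorem also requires square-summable increments. However, Nadler's rule only bounds each increment of a selection by a multiple of the increment of the iterate. To deduce convergence from this bound, one needs the trajectory to have *finite length*, and this is not proved in [14].

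The general theory of inertial methods does not supply finite length. Alvarez [1] treated convex minimization. For maximal monotone operators, Alvarez and Attouch [2] obtained weak convergence under a summability hypothesis, or for nondecreasing inertial parameters with supremum below $1/3$. Their estimates, and the refinements in [3, 17], control squares of increments. Finite length is known in Euclidean spaces for convex gradient curves and for proximal sequences without inertia, because these are self-contracted [9, 15]. For inertial minimization methods it is known under the Kurdyka–Łojasiewicz property [19].

In infinite dimensions even the iterates may fail to converge strongly [5, 12, 13]. The classical positive result without compactness or uniform monotonicity concerns odd mappings, in particular linear ones [4]; see [11] for weakened oddness conditions for semigroups. More recent results assume an error bound [7, 16].

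In this paper we improve both convergence theorems of [14]. In Section 3 we keep the two-step recursion and change only the choice of selections. The iterates and selections then converge in finite dimensions, with continuity of the set-valued mappings in place of Lipschitz continuity. They converge strongly in *every* Hilbert space for monotone polynomial data with finitely many convex polynomial constraints, under Slater's condition and strict complementarity. No oddness, compactness or error bound is assumed.

In Section 4 we keep Nadler's rule and consider monotone problems in finite dimensions, with inertial parameters in any interval $[0,\bar\alpha]\subset[0,1)$. We prove that bounded trajectories have finite length if $\rho_1+\dots+\rho_n=O(\rho_n)$, and that this condition is exact for nondecreasing step sizes in dimension at least two. For problems with a potential we obtain the same conclusion for constant step sizes, without a Kurdyka–Łojasiewicz assumption.

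## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $CB(H)$ for the nonempty closed bounded subsets of $H$, and $M(\cdot,\cdot)$ for the Hausdorff metric. Throughout, $F,b:H\times H\to\mathbb R$ and $N:H\times H\to H$ are continuous, and $T,A,B:H\to CB(H)$ are $M$-continuous. Put $\Gamma(u)=T(u)\times A(u)\times B(u)$ and, for $\xi=(x,y,z)$,
$$G(u,\xi;v)=F(x,v)+\langle N(y,z),v-u\rangle+b(v,u)-b(u,u).$$
The generalized mixed set-valued variational inequality problem (GMSVIP) asks for $u\in K$ and $\xi\in\Gamma(u)$ such that
$$G(u,\xi;v)\ge0,\qquad\forall v\in K.\tag{2.1}$$

**Some special cases of GMSVIP (2.1)**

(I) For $F=b=0$, $N(y,z)=y$ and single-valued $A$, it is the classical variational inequality.

(II) For $T(u)=\{u\}$, $N=0$ and $b=0$, it is the equilibrium problem of [6].

(III) For $F=0$, $N=0$ and $b(v,u)=\varphi(v)$, it is the minimization of $\varphi$ over $K$.

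**DEFINITION 2.1.** The following inequalities are required for all $u,v\in K$, $w\in H$, $\xi_1=(x_1,y_1,z_1)\in\Gamma(u)$ and $\xi_2=(x_2,y_2,z_2)\in\Gamma(v)$. Here $\alpha,a>0$.

(i) $F$ is *$\alpha$-partially relaxed strongly monotone* if $F(x_1,v)+F(x_2,w)\le\alpha\|w-u\|^2$.

(ii) $N$ is *$a$-partially relaxed strongly mixed monotone* if $\langle N(y_1,z_1)-N(y_2,z_2),w-v\rangle\ge-a\|w-u\|^2$.

(iii) $b$ is *skew-symmetric* if $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$.

(iv) The problem is *monotone* if $G(u,\xi_1;v)+G(v,\xi_2;u)\le0$.

(v) The problem has a *potential* $\varphi:K\to\mathbb R$ if $G(u,\xi_1;v)\le\varphi(v)-\varphi(u)$.

**REMARK 2.1.** A problem with a potential is monotone. So is every problem covered by [14, Theorem 4.3]. Indeed, the term $\theta$ in the $\theta$-pseudomonotonicity condition of [14, Theorem 4.1] contains a free point of $H$. It therefore takes every real value when the two points being compared are distinct, which makes $F$ monotone with respect to $T$.

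Selections $(x_n,y_n,z_n)\in\Gamma(u_n)$ obey *Nadler's rule* if
$$\|x_n-x_{n-1}\|\le2M(T(u_n),T(u_{n-1})),\tag{2.2}$$
and likewise for $y_n,A$ and $z_n,B$. This includes the selections of [14]. A *polynomial* is a finite sum of bounded multilinear mappings evaluated on the diagonal. We write $t^\pm=\max\{\pm t,0\}$.

**LEMMA 2.1.** ([6, 8]) *Let $f:K\times K\to\mathbb R$ be continuous and convex in its second argument, with $f(u,u)=0$ and $f(u,v)+f(v,u)\le0$. For each $w\in H$ there is a unique $u\in K$ such that $f(u,v)+\langle u-w,v-u\rangle\ge0$ for all $v\in K$.*

The next rule chooses selections along points $v_0,v_1,\dots$ that are revealed one at a time.

**Selection rule 2.1.** Before time $n$ we hold a list $c_0,\dots,c_{n-1}\in H^3$, which is empty for $n=0$. Let $k$ be the least index with $\operatorname{dist}(c_k,\Gamma(v_n))\ge2^{-k}$, and let $k=n$ if there is none. Choose $\xi_n\in\Gamma(v_n)$, with $\|\xi_n-c_{k-1}\|<2^{1-k}$ if $k\ge1$. Then write $\xi_n$ into the positions $c_k,\dots,c_n$.

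**LEMMA 2.2.** *If $v_n\to u$ strongly, the sequence given by Selection rule 2.1 converges strongly to an element of $\Gamma(u)$.*

*Proof.* At all times $\|c_{j+1}-c_j\|\le2^{-j}$. We show by induction on $j$ that position $j$ is written only finitely often. Choose $n_0$ such that the earlier positions are not written from time $n_0$ on, and such that $M(\Gamma(v_n),\Gamma(v_m))<2^{-j}$ for $n,m\ge n_0$. If position $j$ is written at a time $m\ge n_0$, then $c_j\in\Gamma(v_m)$. It passes every later test, so it is never written again.

Consequently, for large $n$, the point $\xi_n=c_n$ is within $2^{1-j}$ of the final value of $c_j$. Thus $\{\xi_n\}$ is a Cauchy sequence. Its limit lies in the closed set $\Gamma(u)$, because $M(\Gamma(v_n),\Gamma(u))\to0$. ∎

The following inequality will take the place of oddness.

**LEMMA 2.3.** *For each $k\ge1$ there is $c_k$ with the following property. If $P:H\to H$ is a monotone polynomial of degree at most $k$ and $P(0)=0$, then*
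$$|\langle Pu,v\rangle+\langle Pv,u\rangle|\le c_k\big(\langle Pu,u\rangle+\langle Pv,v\rangle\big),\qquad\forall u,v\in H.$$

*Proof.* The mapping
$$p(s,t)=\big(\langle P(su+tv),u\rangle,\ \langle P(su+tv),v\rangle\big)$$
is a monotone polynomial on $\mathbb R^2$ with $p(0)=0$. We must bound $|p_2(1,0)+p_1(0,1)|$ by a multiple of $\ell(p)=p_1(1,0)+p_2(0,1)$. Adding a multiple of $(-t,s)$ preserves monotonicity and changes neither quantity, so we may assume $p_2(1,0)=0$.

Such mappings $p$ form a closed cone in a finite-dimensional space, and both terms of $\ell$ are nonnegative on this cone. By compactness of the unit sphere, it suffices to show that $\ell(p)=0$ implies $p=0$.

If $\ell(p)=0$, then $p(1,0)=0$. The zeros of a continuous monotone mapping on $\mathbb R^2$ form a convex set. Hence $p(s,0)=0$ for $0\le s\le1$, and then for all real $s$, because $p$ is a polynomial. Monotonicity gives $\langle p(w),w-(s,0)\rangle\ge0$ for all $w$ and $s$, so $p_1\equiv0$. Now $p(0,1)=0$, and the same argument gives $p_2\equiv0$. ∎

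## 3. Two-step iterative algorithm and results

We number the two half-steps of the algorithm consecutively.

**Iterative algorithm 3.1.** Let $v_0\in K$ and $\rho,\beta>0$. Put $\lambda_k=\beta$ for even $k$ and $\lambda_k=\rho$ for odd $k$. Choose $\xi_k=(x_k,y_k,z_k)\in\Gamma(v_k)$ by Selection rule 2.1, and find $v_{k+1}\in K$ such that
$$\begin{aligned}\lambda_kF(x_k,v)&+\langle\lambda_kN(y_k,z_k)+v_{k+1}-v_k,\,v-v_{k+1}\rangle\\&+\lambda_kb(v,v_{k+1})-\lambda_kb(v_{k+1},v_{k+1})\ge0,\qquad\forall v\in K.\end{aligned}\tag{3.1}$$

With $u_n=v_{2n}$ and $w_n=v_{2n+1}$, these are the inequalities (3.5) and (3.6) of [14]. In infinite dimensions we use the following conditions.

**(C1)** $F=0$. There is a monotone polynomial $P:H\to H$ such that $N(y,z)=P(u)$ for $u\in K$, $y\in A(u)$, $z\in B(u)$. The function $b$ is a polynomial, convex in its first argument and skew-symmetric on all of $H$.

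Put $E(u)=\nabla_1b(u,u)$, the gradient in the first argument. Then $\langle Eu,v-u\rangle\le b(v,u)-b(u,u)$, so $E$ is a monotone polynomial. Every monotone polynomial $E$ arises in this way, from $b(v,u)=\langle Eu,v\rangle$.

**(C2)** $K=\{u\in Y:g_i(u)\le0,\ 1\le i\le m\}$, where $m\ge0$, $Y$ is a closed affine subspace, and the $g_i$ are convex polynomials on $H$. Some $\hat u\in Y$ satisfies $g_i(\hat u)<0$ for all $i$. There are $\bar u\in K$ and numbers $\mu_i>0$, for $i\in I_0=\{i:g_i(\bar u)=0\}$, such that
$$P\bar u+E\bar u+\sum_{i\in I_0}\mu_i\nabla g_i(\bar u)\ \perp\ Y-Y.$$

For $m=0$, the last condition says only that a solution exists. Under (C1), Lemma 2.1 shows that every step (3.1) can be carried out.

**THEOREM 3.1.** *Let $F,N,b$ satisfy Definition 2.1(i)–(iii), let GMSVIP (2.1) have a solution, and let $0<\rho,\beta<\frac1{2(\alpha+a)}$. Assume that either*

(a) *$H$ is finite dimensional, or*

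(b) *$H$ is an arbitrary real Hilbert space and (C1), (C2) hold.*

*Then every sequence $(v_k,x_k,y_k,z_k)$ generated by Iterative algorithm 3.1 converges strongly to a solution of GMSVIP (2.1).*

*Proof.* Put $\Delta_k=v_{k+1}-v_k$, and let $(u,\xi)$ be a solution. As in [14, Theorem 3.2], add (3.1) at $v=u$ to $\lambda_k$ times (2.1) at $v=v_{k+1}$. Definition 2.1 gives $\langle\Delta_k,u-v_{k+1}\rangle\ge-\lambda_k(\alpha+a)\|\Delta_k\|^2$, that is,
$$\|v_{k+1}-u\|^2\le\|v_k-u\|^2-(1-2\lambda_k(\alpha+a))\|\Delta_k\|^2.\tag{3.2}$$
So $\{v_k\}$ is bounded and $\sum\|\Delta_k\|^2<\infty$. It is enough to show that $\{v_k\}$ converges strongly. Lemma 2.2 then gives convergence of $\{\xi_k\}$, and passing to the limit in (3.1) gives (2.1).

In case (a), a subsequence of $\{v_k\}$ converges to some $u$. By $M$-continuity the corresponding selections are bounded, so a further subsequence converges to some $\xi\in\Gamma(u)$. By (3.1), $(u,\xi)$ is a solution, and (3.2) gives $v_k\to u$.

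In case (b), translate so that $\bar u=0$. Put $f=P(0)+E(0)$, $\tilde P=P-P(0)$ and $\tilde E=E-E(0)$. For $v\in K$ and $i\in I_0$, let $\tau_i(v)=-\langle\nabla g_i(0),v\rangle\ge0$. Then
$$\langle f,v\rangle=\sum_{i\in I_0}\mu_i\tau_i(v)\ge0.$$
Hence $0$, with any selection, is a solution. By (3.2), $\|v_k\|$ decreases to a limit $R$. Below, $C$ denotes constants independent of $v,j,k$.

We first show that, for some $\varepsilon\in(0,1]$,
$$\operatorname{dist}(-\varepsilon v,K)\le C\langle f,v\rangle\qquad(v\in K,\ \|v\|\le\|v_0\|).\tag{3.3}$$
Choose $\varepsilon$ so small that $g_i(-\varepsilon v)\le0$ for all these $v$ and all $i\notin I_0$. For $i\in I_0$, the polynomial $t\mapsto g_i(tv)$ takes values in $[-\tau_i(v),0]$ on $[0,1]$. All norms on univariate polynomials of bounded degree are equivalent, so $|g_i(-\varepsilon v)|\le C\tau_i(v)$. Since the $\mu_i$ are positive,
$$\gamma:=\max\{0,g_1(-\varepsilon v),\dots,g_m(-\varepsilon v)\}\le C\langle f,v\rangle.$$
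Take $\sigma>0$ with $g_i(\hat u)\le-\sigma$ for all $i$. The point $(\gamma\hat u-\sigma\varepsilon v)/(\gamma+\sigma)$ belongs to $K$, and (3.3) follows.

Next, replace $v$ in (3.1) by $v_{k+1}+t(v-v_{k+1})$, divide by $t$, and let $t\downarrow0$. We obtain
$$q_k:=-\Delta_k/\lambda_k=\tilde Pv_k+\tilde Ev_{k+1}+f+\nu_k,$$
where $\langle\nu_k,v-v_{k+1}\rangle\le0$ for all $v\in K$. The sequence $\{\nu_k\}$ is bounded, since polynomials are bounded on bounded sets. Each term of
$$\delta_k=\langle\tilde Pv_k,v_k\rangle+\langle\tilde Ev_{k+1},v_{k+1}\rangle+\langle f,v_{k+1}\rangle+\langle\nu_k,v_{k+1}\rangle$$
is nonnegative. Definition 2.1(ii), with $u=v_k$, $v=0$ and $w=v_k+2h$, gives
$$\langle\tilde Pv_k,h\rangle\ge-\tfrac12\delta_k-2a\|h\|^2,\qquad\forall h\in H.\tag{3.4}$$
If $j-k$ is even, then $\lambda_j=\lambda_k$, and therefore
$$\langle v_k,v_j\rangle-\langle v_{k+1},v_{j+1}\rangle=\lambda_k\big(\langle q_k,v_{j+1}\rangle+\langle q_j,v_{k+1}\rangle\big)+\langle\Delta_k,\Delta_j\rangle.\tag{3.5}$$
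For $j=k$, (3.4) and (3.5) yield $\|v_k\|^2-\|v_{k+1}\|^2\ge\lambda_k(\delta_k-4a\|\Delta_k\|^2)$. Hence $e_k:=\delta_k+\|\Delta_k\|^2$ is summable.

We claim that the right-hand side of (3.5) is at least $-C(e_k+e_j)$. The terms containing $f$ are nonnegative, and Lemma 2.3 bounds those containing $\tilde E$. The terms containing $\tilde P$ add up to
$$\langle\tilde Pv_k,v_j\rangle+\langle\tilde Pv_j,v_k\rangle+\langle\tilde Pv_k,\Delta_j\rangle+\langle\tilde Pv_j,\Delta_k\rangle,$$
to which Lemma 2.3 and (3.4) apply. Finally, (3.3) gives
$$-\varepsilon\langle\nu_k,v_{j+1}\rangle\le\langle\nu_k,v_{k+1}\rangle+\|\nu_k\|\operatorname{dist}(-\varepsilon v_{j+1},K)\le\delta_k+C\delta_j,$$
and the same holds with $j$ and $k$ exchanged. This proves the claim.

For $j\ge k$ with $j-k$ even, summation gives
$$\langle v_k,v_j\rangle\ge\langle v_{k+l},v_{j+l}\rangle-C\sum_{i\ge k}e_i,\qquad\forall l\ge0.$$
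As $l\to\infty$, we have $\|v_{k+l}-v_{j+l}\|\to0$, so the inner product on the right tends to $R^2$. Consequently
$$\|v_k-v_j\|^2\le2(\|v_k\|^2-R^2)+C\sum_{i\ge k}e_i.$$
Thus $\{v_{2n}\}$ is a Cauchy sequence. Since $\Delta_k\to0$, the whole sequence converges strongly. ∎

**REMARK 3.1.** (i) Comparing inner products at a fixed lag is the classical method for odd mappings [4]; compare also [11]. The additional ingredients are Lemma 2.3 and (3.3).

(ii) For an example, take $K=H=\ell^2$, $P=0$ and
$$Eu=\big((u_j^3+u_j^2+u_j)/j\big)_{j\ge1}+Su,$$
where $S$ is compact and skew-adjoint. This strictly monotone polynomial is not odd about its only zero. It satisfies no error bound, since $E$ tends to $0$ along any fixed multiple of the standard basis.

(iii) Some restriction on $K$ is necessary. Alternating projections between a hyperplane and a cone are a case of (3.1) with affine $P$, and they need not converge strongly [13]. We do not decide whether strict complementarity can be dropped.

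## 4. Inertial proximal iterative algorithm and results

In this section $\dim H=d<\infty$ and the problem is monotone.

**Iterative algorithm 4.1.** Let $u_{-1}=u_0\in K$, $\xi_0\in\Gamma(u_0)$, $\rho_n>0$ and $0\le\alpha_n\le\bar\alpha<1$. For $n\ge1$, find $u_n\in K$ and $\xi_n=(x_n,y_n,z_n)\in\Gamma(u_n)$, obeying Nadler's rule, such that
$$\rho_nG(u_n,\xi_n;v)\ge\langle r_n,v-u_n\rangle,\qquad\forall v\in K,\tag{4.1}$$
where now $\Delta_n=u_n-u_{n-1}$ and $r_n=\alpha_n\Delta_{n-1}-\Delta_n$.

For constant $\rho_n$, this is Iterative algorithm 4.1 of [14].

**REMARK 4.1.** The algorithm can always be run if, as in [14], $F(x,\cdot)$ and $b(\cdot,u)$ are convex and $F(x,u)\ge0$ for $u\in K$, $x\in T(u)$. Indeed, Lemma 2.1 with $f(u,v)=\rho_n\max_{\xi\in\Gamma(u)}G(u,\xi;v)$ and $w=u_{n-1}+\alpha_n\Delta_{n-1}$ gives a point $u_n$. By monotonicity,
$$\rho_nG(v,\xi';u_n)\le\langle r_n,u_n-v\rangle\qquad(v\in K,\ \xi'\in\Gamma(v)).$$
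Given $\xi\in\Gamma(u_n)$, put $v_t=u_n+t(v-u_n)$ and choose $\xi_t'\in\Gamma(v_t)$ with $\xi_t'\to\xi$ as $t\downarrow0$. Convexity gives
$$0\le\rho_nG(v_t,\xi_t';v_t)\le t\rho_nG(v_t,\xi_t';v)-t(1-t)\langle r_n,v-u_n\rangle.$$
Dividing by $t$ and passing to the limit, we see that (4.1) holds for every $\xi\in\Gamma(u_n)$.

We consider two alternative conditions.

**(G)** There is $\Lambda$ such that $\rho_1+\dots+\rho_n\le\Lambda\rho_n$ for all $n$.

**(P)** The problem has a potential $\varphi$, and $\rho_n=\rho$ is constant.

Condition (G) holds, for example, for $\rho_n=\rho\,\theta^n$ with any $\theta>1$. Under (G), put $\tau_n=\rho_n$ and $\kappa=0$. Under (P), put $\tau_n=2^n$, $\Lambda=2$ and $\kappa=1$. In both cases $\sum_{n\le m}\tau_n\le\Lambda\tau_m$ and
$$\langle r_n,u_m-u_n\rangle\le\frac{\tau_n}{\tau_m}\|r_m\|\,\|u_m-u_n\|+\kappa\|\Delta_n\|^2\qquad(1\le n\le m).\tag{4.2}$$
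Under (G), this follows from (4.1) at $n$ and $m$ and monotonicity. Under (P), use (4.1) and the identity
$$\|\Delta_n\|^2=\alpha_n\langle\Delta_{n-1},\Delta_n\rangle+\langle r_n,u_{n-1}-u_n\rangle.\tag{4.3}$$
They give the usual energy inequality (compare [1])
$$\mathcal E_n+(1-\bar\alpha)\|\Delta_n\|^2\le\mathcal E_{n-1},\qquad\mathcal E_n:=\rho\varphi(u_n)+\tfrac{\bar\alpha}2\|\Delta_n\|^2.\tag{4.4}$$
Hence $\langle r_n,u_m-u_n\rangle\le\mathcal E_m-\rho\varphi(u_n)\le\|\Delta_n\|^2$, which proves (4.2).

For an interval of integers $I=[p,q]$, $0\le p\le q$, put
$$L(I)=\sum_{p<n\le q}\|\Delta_n\|,\qquad S(I)=\sum_{p<n\le q}\|\Delta_n\|^2,\qquad D(I)=\operatorname{diam}\{u_n:n\in I\}.$$
For $p+2\le n\le q$ we have $\|r_n\|\le2D(I)$, and the sum of these norms is at most $2L(I)$.

In the next two lemmas we assume (G) or (P). Constants depend only on $d,\bar\alpha,\Lambda$ and their subscripts.

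**LEMMA 4.1.** *For each $\eta>0$ there is $C_\eta$ such that, whenever $D(I)\le D$ and $D>0$,*
$$S(I)\le\eta DL(I)+C_\eta D^2.$$

*Proof.* Assume (P). If $q\le p+2$, then $S(I)\le2D^2$. Otherwise let $c=p+2$. By (4.4) and (4.1),
$$(1-\bar\alpha)S[c,q]\le\mathcal E_c-\mathcal E_q\le\langle r_c,u_c-u_q\rangle+D^2\le3D^2,$$
which proves the assertion.

Assume (G). Since $H$ is finite dimensional, $I$ can be divided into at most $\nu=\nu(d,\eta)$ classes such that the points $u_n$ of each class are within $\eta D$ of one another. For $p+2\le n\le q$, let $m$ be the largest index in the class of $n-1$. Then
$$\langle r_n,u_{n-1}-u_n\rangle\le\eta D\|r_n\|+\langle r_n,u_m-u_n\rangle.$$
If $m\ge n$, the last term is at most $2D^2\tau_n/\tau_m$, by (4.2). Otherwise $m=n-1$. This happens at most once for each class, and the term is then at most $2D^2$. Summing (4.3), we obtain
$$S(I)-D^2\le\bar\alpha S(I)+2\eta DL(I)+2\nu(\Lambda+1)D^2.$$
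It remains to replace $\eta$ by $(1-\bar\alpha)\eta/2$. ∎

**LEMMA 4.2.** *For all $\varepsilon,\eta>0$ there is $C_{\varepsilon,\eta}$ with the following property. If $D(I)\le D$ and $D>0$, then $I$ can be partitioned into at most $C_{\varepsilon,\eta}+\eta L(I)/D$ intervals $J$ with $D(J)\le\varepsilon D$.*

*Proof.* For $v\in H$ put $\sigma_n=\langle\Delta_n,u_n-v\rangle$. Then $\|u_n-v\|^2-\|u_{n-1}-v\|^2\le2\sigma_n$, and the definition of $r_n$ gives
$$\sigma_n^+\le\bar\alpha\sigma_{n-1}^++\|\Delta_{n-1}\|\,\|\Delta_n\|+\langle r_n,v-u_n\rangle^+.\tag{4.5}$$
Take $v=u_m$ with $m\in I$, $m>p$. Summing (4.5) over $p+2\le n\le m$, and using (4.2) and $\sigma_{p+1}\le D^2$, we get
$$\sum_{p<n\le m}\big(\|u_n-u_m\|^2-\|u_{n-1}-u_m\|^2\big)^+\le C(S(I)+D^2).\tag{4.6}$$

Put $p_0=p$. As long as possible, let $p_{j+1}$ be the first index of $I$ after $p_j$ with $\|u_{p_{j+1}}-u_{p_j}\|>\varepsilon D/2$. These indices are the left endpoints of a partition into intervals $J$ with $D(J)\le\varepsilon D$.

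To count them, divide $I$ into at most $\nu(d,\varepsilon/6)$ classes of diameter at most $\varepsilon D/6$. Fix a class, with largest index $m$. Every $p_j$ in this class, except possibly the last, satisfies $p_{j+1}\le m$ and
$$\|u_{p_{j+1}}-u_m\|^2-\|u_{p_j}-u_m\|^2\ge(\varepsilon D/3)^2-(\varepsilon D/6)^2.$$
By (4.6), the total number of indices $p_j$ is at most $C_\varepsilon(1+S(I)/D^2)$. Now apply Lemma 4.1 with $\eta/C_\varepsilon$ in place of $\eta$. ∎

We can now prove the basic estimate. It does not assume that a solution exists.

**THEOREM 4.1.** *Let $\dim H=d<\infty$, let the problem be monotone, and let $\{u_n\}$ satisfy (4.1) with $0\le\alpha_n\le\bar\alpha<1$. Assume (G) or (P). There is $C_*=C_*(d,\bar\alpha,\Lambda)$ such that*
$$\sum_{p<n\le q}\|u_n-u_{n-1}\|\le C_*\operatorname{diam}\{u_p,\dots,u_q\}\qquad(0\le p\le q).$$

*Proof.* For a subspace $V$ with orthogonal projection $P_V$, put $W_V(I)=\sum_{p<n\le q}\|P_V\Delta_n\|$. We prove by induction on $k$ that
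$$L(I)\le C_k\big(D(I)+W_V(I)\big)\tag{4.7}$$
for all intervals $I$ and all $V$ of codimension $k$. For $k=0$ take $C_0=1$. The case $k=d$ is the theorem.

Let $k\ge1$, and fix $V$ and $I=[p,q]$. Write $W=W_V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $D^\perp[n,m]$ be the diameter of $\{\Pi u_n,\dots,\Pi u_m\}$.

*Step 1. Division into blocks.* For $n\in I$ define
$$\psi(n)=\max_{n\le m\le q}\big(D^\perp[n,m]-W[n,m]\big)\ge0,\qquad\Psi(n)=\psi(n)+2W[n,q].$$
For $n\le m$ in $I$ we have $\psi(m)\le\psi(n)+W[n,m]$. It follows that
$$\Psi(n)-\Psi(m)\ge\max\{W[n,m],\ \psi(n)-\psi(m)\}.\tag{4.8}$$
We also have
$$D[n,m]\le D^\perp[n,m]+W[n,m]\le\psi(n)+2W[n,m].\tag{4.9}$$

Start with $c=p$. While $c<q$, let $c'$ be the first index after $c$ with $\Psi(c)-\Psi(c')\ge\psi(c)/2$, and continue from $c'$. Such an index exists because $\Psi(q)=0$. This divides $I$ into blocks $[c,c']$ with
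$$\sum_{\text{blocks}}\psi(c)\le2\Psi(p)\le2D(I)+4W(I).\tag{4.10}$$

For $p<n\le q$ put
$$w_n=\Lambda\tau_n\sum_{n<l\le q}\frac{\|P_V\Delta_l\|}{\tau_l},\qquad w[i,j]=\sum_{i<n\le j}w_n.$$
Then $w(I)\le\Lambda^2W(I)$. In view of (4.10), it suffices to prove that every block satisfies
$$L[c,c']\le C\big(\psi(c)+W[c,c']+w[c,c']\big),\tag{4.11}$$
with $C$ depending only on $d,\bar\alpha,\Lambda,C_{k-1}$.

The last step of the block is bounded by (4.9). We may therefore assume $c'\ge c+2$ and estimate the length of $I'=[c,c'-1]$. Put $\psi=\psi(c)$. By (4.8) and the choice of $c'$, we have $\psi>0$ and
$$W[c,n]\le\psi/2,\qquad\psi(n)\ge\psi/2\qquad(n\in I').$$
In particular, $D(I')\le2\psi$.

*Step 2. Intervals of small diameter.* Let $0<\varepsilon\le1/4$, and let $J=[i,j]\subset I'$ satisfy $D(J)\le\varepsilon\psi$ and $j\ge i+2$. Let $m'$ attain the maximum defining $\psi(j)$. There is $m\in(j,m']$ with
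$$\|\Pi(u_m-u_j)\|\ge\tfrac12D^\perp[j,m']=\tfrac12\big(\psi(j)+W[j,m']\big).$$
Thus $\|u_m-u_j\|\ge\psi/4$ and $\|P_V(u_m-u_j)\|\le2\|\Pi(u_m-u_j)\|$. The unit vector $e=(u_m-u_j)/\|u_m-u_j\|$ therefore satisfies $\|\Pi e\|\ge1/3$. Since $m-2\ge c$, (4.9) gives
$$\|r_m\|\le2D[c,m]\le4\psi+4W[j,m].$$

Let $i+2\le n\le j$. Both $\|u_n-u_j\|$ and $\|\Delta_n\|$ are at most $\varepsilon\psi$, and $\|u_m-u_n\|\le2\|u_m-u_j\|$. Hence (4.2) implies
$$\langle r_n,e\rangle\le2\frac{\tau_n}{\tau_m}\|r_m\|+4\varepsilon\big(\|\Delta_n\|+\|r_n\|\big).$$
Since $\tau_l\le\Lambda\tau_m$ for $l\le m$, we have $(\tau_n/\tau_m)W[j,m]\le w_n$. Therefore
$$\sum_{n=i+2}^j\langle r_n,e\rangle^+\le8\Lambda\psi+8w(J)+12\varepsilon L(J).$$

Now $\langle\Delta_n,e\rangle^-\le\bar\alpha\langle\Delta_{n-1},e\rangle^-+\langle r_n,e\rangle^+$. Sum this inequality, and use $|t|=t+2t^-$ together with $\|\Delta_{i+1}\|\le\varepsilon\psi$ and $\|u_j-u_i\|\le\varepsilon\psi$. We find
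$$\sum_{i<n\le j}|\langle\Delta_n,e\rangle|\le C'\big(\psi+w(J)+\varepsilon L(J)\big),\tag{4.12}$$
where $C'$ depends only on $\bar\alpha$ and $\Lambda$.

The subspace $V'=V+\mathbb Re$ has codimension $k-1$. Since $\|\Pi e\|\ge1/3$,
$$\|P_{V'}h\|\le4\|P_Vh\|+3|\langle h,e\rangle|,\qquad\forall h\in H.$$
The induction hypothesis for $V'$ and (4.12) give
$$L(J)\le C_{k-1}\big(\psi+4W(J)+3C'(\psi+w(J)+\varepsilon L(J))\big).$$
Fix $\varepsilon=\min\{1/4,\,1/(6C'C_{k-1})\}$. The last term can then be absorbed, so that
$$L(J)\le C''\big(\psi+W(J)+w(J)\big),\tag{4.13}$$
where $C''\ge1$ depends only on $C'$ and $C_{k-1}$. This inequality also holds when $j\le i+1$, since then $L(J)=D(J)$.

*Step 3. Summation.* Let $\eta=1/(2(C''+2))$. By Lemma 4.2 with $D=2\psi$, the interval $I'$ splits into at most $C+\eta L(I')/\psi$ intervals of diameter at most $\varepsilon\psi$. Each step joining two consecutive intervals has length at most $2\psi$. Summing (4.13), we obtain
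$$L(I')\le(C''+2)C\psi+\tfrac12L(I')+C''\big(W(I')+w(I')\big).$$
This gives (4.11), and hence (4.7). ∎

We now deduce convergence of Iterative algorithm 4.1.

**THEOREM 4.2.** *Under the hypotheses of Theorem 4.1, let $T,A,B$ be $M$-Lipschitz continuous with constant $l$, and let $(u_n,x_n,y_n,z_n)$ be generated by Iterative algorithm 4.1. If $\{u_n\}$ is bounded, then $\sum\|u_n-u_{n-1}\|<\infty$, and $(u_n,x_n,y_n,z_n)$ converges to a solution $(u,x,y,z)$ of GMSVIP (2.1). Moreover,*
$$\max\{\|x_n-x\|,\|y_n-y\|,\|z_n-z\|\}\le4lC_*\sup_{k\ge n}\|u_k-u\|.$$
*The sequence $\{u_n\}$ is bounded if $K$ is bounded. It is also bounded if a solution $(\bar u,\bar\xi)$ exists and one of the following holds:*

(i) *$\sum\|u_n-u_{n-1}\|^2<\infty$;*

(ii) *condition (P);*

(iii) *$\bar\alpha\le1/3$. In this case the total length is at most $2C_*\|u_0-\bar u\|$.*

*Proof.* If $\{u_n\}$ is bounded, Theorem 4.1 gives finite length. So $u_n\to u\in K$, and
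$$\sum_{k>n}\|\Delta_k\|\le2C_*\sup_{k\ge n}\|u_k-u\|.$$
By (2.2), the selections converge with the stated estimate, and their limit belongs to $\Gamma(u)$. Since $r_n\to0$ and $\rho_n\ge\rho_1/\Lambda$, inequality (4.1) yields (2.1).

Now let $(\bar u,\bar\xi)$ be a solution. By (4.1) and monotonicity, $\langle r_n,\bar u-u_n\rangle\le0$. In case (i), (4.5) with $v=\bar u$ gives $\sum\sigma_n^+<\infty$, so $\{u_n\}$ is bounded. In case (ii), $\bar u$ minimizes $\varphi$ on $K$, and (4.4) reduces the assertion to (i).

In case (iii) we use weights of the kind employed in [3]. Put
$$s_n=\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\dots\le\tfrac12,\qquad\zeta_n=u_n+s_n\Delta_n.$$
Since $s_{n-1}=\alpha_n(1+s_n)$, we have $\zeta_n-\zeta_{n-1}=-(1+s_n)r_n$. Therefore
$$\begin{aligned}\|\zeta_n-\bar u\|^2-\|\zeta_{n-1}-\bar u\|^2&\le s_n^2\|\Delta_n\|^2-\|\Delta_n-s_{n-1}\Delta_{n-1}\|^2\\&\le s_{n-1}(1-s_{n-1})\|\Delta_{n-1}\|^2-s_n(1-s_n)\|\Delta_n\|^2.\end{aligned}$$
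The last step uses $2\langle\Delta_n,\Delta_{n-1}\rangle\le\|\Delta_n\|^2+\|\Delta_{n-1}\|^2$ and $s_{n-1}+s_n\le1$. As $\Delta_0=0$, we get $\|\zeta_n-\bar u\|\le\|u_0-\bar u\|$. The point $u_n$ is a convex combination of $\zeta_n$ and $u_{n-1}$, so it satisfies the same bound. ∎

Finally, we show that the growth condition is exact.

**THEOREM 4.3.** *Let $2\le d<\infty$, $0\le\bar\alpha<1$, and let $\{\rho_n\}$ be positive and nondecreasing. The following are equivalent.*

(i) *Condition (G) holds.*

(ii) *For every monotone problem in $\mathbb R^d$ with compact $K$ and $M$-Lipschitz $T,A,B$, and for all $\alpha_n\in[0,\bar\alpha]$, every sequence $(u_n,x_n,y_n,z_n)$ generated by Iterative algorithm 4.1 converges.*

*If (G) fails, there is such a problem for which a trajectory with $\alpha_n\equiv0$ has infinite length.*

*Proof.* Theorem 4.2 shows that (i) implies (ii). Suppose that (G) fails. We work in $\mathbb R^2=\mathbb C$; for $d>2$, the operator constructed below is taken to be zero in the remaining coordinates.

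Put $f(r)=3\min\{(r-1)^+,2\}$ and $g(r)=\min\{(r-2)^+,1\}$. Define the Lipschitz mapping
$$\Phi(z)=\big(f(|z|)/|z|+\mathrm i\,g(|z|)\big)z,\qquad\Phi(0)=0.$$
Outside the circles of radii $1,2,3$, the symmetric part of its derivative in the polar frame is
$$\begin{pmatrix}f'&rg'/2\\rg'/2&f/r\end{pmatrix}.$$
The diagonal entries are nonnegative. The other entries vanish except for $2<r<3$, where $f'=3$, $f/r\ge3/2$ and $0\le rg'/2\le3/2$. Thus $\Phi$ is monotone.

Let $t_n=\sum_{k\le n}\rho_k$ and $h_n=(\sum_{k\le n}\rho_k^2)^{1/2}$. Then $h_n\to\infty$, and $t_n^2/h_n^2\ge t_n/\rho_n$ is unbounded. Put $R_0=\omega_0=1$. For $j\ge1$, choose first $n_j$ and then $R_j>0$ such that
$$\frac{t_{n_j}}{h_{n_j}}\ge\frac j{R_{j-1}},\qquad\omega_j:=\frac1{12h_{n_j}}\le\frac{\omega_{j-1}}2,$$
$$6R_j\le R_{j-1},\qquad48\,t_{n_j}\omega_jR_j\le R_{j-1}.$$
The operator
$$Q(z)=\sum_{j\ge1}\omega_jR_j\Phi(z/R_j)=\mu(|z|)z$$
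is monotone and Lipschitz, and $\operatorname{Re}\mu\ge0$. For $r\ge3R_j$ we have $\operatorname{Im}\mu(r)\ge\omega_j$. For $0<r\le R_{j-1}$ the first $j-1$ terms vanish, and hence
$$\operatorname{Re}\mu(r)\le12\omega_jR_j/r,\qquad|\mu(r)|\le6\omega_j.$$

Let $u_0=1$ and $u_n=(\mathrm{Id}+\rho_nQ)^{-1}u_{n-1}$. Then $u_{n-1}=(1+\rho_n\mu(|u_n|))u_n$, so $|u_n|$ is positive and nonincreasing. Fix $j$ and put $\gamma_n=\min\{|u_n|,R_{j-1}\}$. If $|u_n|\ge R_{j-1}$, then $\gamma_n=\gamma_{n-1}$. Otherwise the bounds on $\mu$ apply. In both cases
$$\gamma_{n-1}^2-\gamma_n^2\le24\rho_n\omega_jR_jR_{j-1}+36\rho_n^2\omega_j^2R_{j-1}^2.$$
The sum of the right-hand sides over $n\le n_j$ is at most $\frac34R_{j-1}^2$. Hence $|u_n|\ge R_{j-1}/2\ge3R_j$ for $n\le n_j$, and
$$\sum_{n\le n_j}|u_n-u_{n-1}|\ge\tfrac12t_{n_j}\omega_jR_{j-1}\ge\frac j{24}.$$
So the trajectory has infinite length.

Let $K$ be the closed unit ball, $F=b=0$, $N(y,z)=y$, $A(u)=\{Qu\}$ and $B(u)=\{0\}$. Let $T(u)$ be the closed ball of radius $2$ about $u$. Then $\{u_n\}$ satisfies (4.1) with $\alpha_n=0$. Moreover, $M(T(u),T(v))=|u-v|$, and each $T(u_n)$ contains the segment $[0,1]$.

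Let $x_n$ travel back and forth on this segment, moving by $|u_n-u_{n-1}|$ at step $n$, or by less when it reaches an endpoint. These selections obey Nadler's rule, even with factor $1$, and visit both endpoints infinitely often. Thus (ii) fails. ∎

**REMARK 4.2.** Constant step sizes violate (G). For $\rho_n=1$, the example has monotone Lipschitz data and square-summable increments. These properties therefore do not give the conclusion of [14, Theorem 4.3].

The example also disproves [14, Theorem 3.3] as stated. Put $J=(\mathrm{Id}+Q)^{-1}$, and take $A(u)=\{u-Ju\}$ instead. Firm nonexpansiveness gives Definition 2.1(ii) with $a=1/4$. All hypotheses of that theorem hold with $\alpha=1/8$ and $\rho=\beta=1$, and the half-steps are $v_k=J^ku_0$. Consecutive increments have nonnegative inner product, so $\{v_{2n}\}$ also has infinite length. It therefore admits divergent Nadler selections. This is why Theorem 3.1 uses a different rule.

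**REMARK 4.3.** (i) Finite dimension is essential in Theorem 4.1. In $\ell^2$, assume (G) and take $\alpha_n=0$, $Qu=(u^{(j)}/\rho_j)_j$ and $u_0=(1/j)_j$. The proximal trajectory is bounded, but the $n$-th coordinate of $\Delta_n$ has modulus at least $e^{-\Lambda}/n$.

(ii) Under (P) with $\alpha_n=0$, Theorem 4.1 is the length bound for proximal sequences in [9]. The trajectories considered here need not be self-contracted. Induction on the dimension was used for self-contracted curves by Stepanov and Teplitskaya [20].

(iii) Under (G), Theorem 4.2 replaces the summability hypotheses of [2, 14] by the necessary condition of boundedness, for every $\bar\alpha<1$. Under (G) or (P), it gives summable increments in finite dimensions, where [1, 2, 3, 17] control only their squares.
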